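# A SHORT PROOF OF THE OPTIMAL RATE OF CONVERGENCE TO BAYES RISK IN NONPARAMETRIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Consider discrimination among $K$ classes whose unknown densities on $\mathbb R^d$ have smoothness $p$, with $N$ training observations per class. Marron (1983) showed that the excess over Bayes risk, averaged over the prior probabilities, has optimal rate $N^{-2p/(2p+d)}$. A short and complete proof is given for any number of classes and general loss. The main observation is that the averaged excess risk, viewed as a function of the density values and without its normalizing factor, has the same Hessian for every rule. This Hessian is that of an explicit Laplace integral, so Taylor's theorem supplies the key estimate for both the upper and the lower bound.

*AMS subject classifications.* 62H30, 62G20.
*Key words and phrases.* Nonparametric classification, optimal rates, averaged Bayes risk.

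## 1. Introduction

In the discrimination problem, a class $\theta\in\{1,\dots,K\}$, $K\ge2$, is to be guessed from an observation $\mathbf X$ having density $f_\theta$ on $\mathbb R^d$. The distribution $\boldsymbol\pi$ of $\theta$ is a known point of the unit simplex $\mathscr S_K$. The densities $\mathbf f=(f_1,\dots,f_K)$ are seen only through a training sample $Z^N$ of independent observations $\mathbf X^{ki}\sim f_k$, for $k\le K$ and $i\le N$. A classification rule is any measurable function $\hat\theta_N(\mathbf x,\boldsymbol\pi,Z^N)$ with values in $\{1,\dots,K\}$.

Guessing $i$ when $\theta=k$ costs $L(i,k)$, where

$$\max_i L(i,i)<\min_{i\ne k}L(i,k). \tag{1.1}$$

The posterior risk of the guess $i$ at $\mathbf x$ is

$$R_{\mathbf f}(i,\mathbf x,\boldsymbol\pi)=\frac{\sum_kL(i,k)\pi_kf_k(\mathbf x)}{\sum_k\pi_kf_k(\mathbf x)}, \tag{1.2}$$

and the Bayes rule minimizes it over $i$. Given a compact set $\mathscr C\subset\mathbb R^d$ with nonempty interior, a rule is judged by

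$$\mathscr E_N(\mathbf f)=\int_{\mathscr S_K}\int_{\mathscr C}\Big[R_{\mathbf f}(\hat\theta_N,\mathbf x,\boldsymbol\pi)-\min_iR_{\mathbf f}(i,\mathbf x,\boldsymbol\pi)\Big]\,d\mathbf x\,d\boldsymbol\pi ,$$

which is a function of $Z^N$. The uniform measure $d\boldsymbol\pi$ is scaled to have mass one; this affects only constants.

To describe smoothness, fix $M>1$ and $p=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. Let $\mathscr F_1=\mathscr F_1(M)$ consist of the $m$ times continuously differentiable probability densities $f$ for which

i) $f\le M$ on $\mathbb R^d$;

ii) $f\ge1/M$ on $\mathscr C$;

iii) $|D_\alpha f(\mathbf x)-D_\alpha f(\mathbf y)|\le M\|\mathbf x-\mathbf y\|^\beta$ for all $\mathbf x,\mathbf y$ and every partial derivative $D_\alpha$ of order $m$.

Put $\mathscr F=\mathscr F_1^K$. As in Section 5 of Marron (1983), $M$ is taken large enough that

$$\mathscr F_1(M')\text{ is nonempty for some }M'<M. \tag{1.3}$$

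Marron (1983) found the optimal rate for $\mathscr E_N$ over $\mathscr F$. The published proof has two separate lemmas on the geometry of the decision regions in $\mathscr S_K$, one for each bound, and establishes them only for $K=2$. The general case, a testing lemma in the manner of Stone (1982), and the necessary density estimation theorem are referred to the dissertation Marron (1982), which was not consulted for this paper. Later rate results, such as those of Yang (1999), Mammen and Tsybakov (1999), Hall and Kang (2005), and Audibert and Tsybakov (2007), do not average over the priors. No other proof of Marron's theorem is known to the author.

The present proof keeps Marron's outline: a plug-in rule for the upper bound, and local perturbations of $f_1$ for the lower bound. It also borrows from two other lines of work.

The first concerns averages of decision problems. Such averages give proper scoring rules (Schervish, 1989; for several classes, Brümmer, 2010), whose regret is the gap between a concave function and its tangent (Savage, 1971). Random perturbation of a Bayes problem goes back to Hannan (1957). Abernethy, Lee, Sinha and Tewari (2014) and Berthet et al. (2020) show that an additively perturbed optimum is smooth by moving the parameter into the noise density. Lemma 3.1 below is a multiplicative form of that device. A Dirichlet-averaged Bayes risk also appears in Dewasurendra (2026), in online forecasting.

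The second concerns lower bounds. The hypercube of alternatives is that of Assouad (1983). Chen, Guntuboyina and Zhang (2016) combine a small-ball probability with a chi-square divergence. Venkataramanan and Johnson (2018) use a change of measure, with a packing set, to obtain error probabilities tending to one in density estimation. Section 5 ends with an elementary instance of these ideas.

What this paper adds is the reduction of both geometric lemmas, for all $K$ and $L$, to one calculus fact, together with the short complete proof that results.

## 2. Main theorems

Let $r=2p/(2p+d)$. The two theorems of Marron (1983) that make $N^{-r}$ the optimal rate are as follows.

**THEOREM 1.** *For some rule $\hat\theta_N$ and some constant $c_1>0$,*

$$\lim_{N\to\infty}\ \sup_{\mathbf f\in\mathscr F}P_{\mathbf f}\big[\mathscr E_N(\mathbf f)>c_1N^{-r}\big]=0 .$$

**THEOREM 2.** *For some constant $c_2>0$, every rule $\hat\theta_N$ satisfies*

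$$\lim_{N\to\infty}\ \sup_{\mathbf f\in\mathscr F}P_{\mathbf f}\big[\mathscr E_N(\mathbf f)>c_2N^{-r}\big]=1 .$$

Section 3 contains the lemma common to both. The theorems are then proved in Sections 4 and 5.

**REMARK 2.1.** Section 3 replaces Marron's Lemmas 4.1 and 5.2. No decision region is described or measured, and there is no reduction to two classes. Marron's Lemma 5.3 and its auxiliary classifier give way to a count of sign vectors and one use of the Cauchy–Schwarz inequality. No packing set, Fano inequality or other minimax theorem is needed. Beyond calculus and elementary probability, the only result quoted is Hoeffding's (1963) bound

$$P[\mathrm{Binomial}(n,\tfrac12)\le n/4]\le e^{-n/8}. \tag{2.1}$$

**REMARK 2.2.** The proofs also show how fast the limits are reached. The supremum in Theorem 1 is $O(N^{-d/(2p+d)})$. That in Theorem 2 is at least $1-\exp(-cN^{d/(2p+d)})$ for some $c>0$ and all large $N$.

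**REMARK 2.3.** Conditions (1.1) and (1.3) are needed only for Theorem 2. Marron's introduction expresses the size requirement on $M$ by asking that $\mathscr F_1$ be infinite, while (1.3) is the form in which the proof there uses it. The classes increase with $M$, so among the values of $M$ with $\mathscr F_1(M)$ nonempty, only the least can violate (1.3). Neither proof of Theorem 2 treats that value.

Theorem 1 relies on the following result, which is Marron's Theorem 3. It too is proved in Section 4.

**THEOREM 3.** *For some estimator $\hat f_N$ based on $N$ independent observations from $f$, and some constant $c_3>0$,*

$$\lim_{N\to\infty}\ \sup_{f\in\mathscr F_1}P_f\Big[\int_{\mathscr C}(\hat f_N-f)^2>c_3N^{-r}\Big]=0 .$$

Below, $B_1,B_2,\dots$ are positive constants that depend at most on $d,K,L,\mathscr C,p,M$ and $M'$. Both bounds use the length $h=N^{-1/(2p+d)}$, for which

$$h^{2p}=(Nh^d)^{-1}=N^{-r}. \tag{2.2}$$

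## 3. The effect of averaging over π

First consider two classes with 0-1 loss, and let $u_1,u_2$ be the values of the densities at a point. Without its denominator, the Bayes risk is $\min(\pi_1u_1,\pi_2u_2)$, which has a corner. Its average over $\boldsymbol\pi$ is $u_1u_2/[2(u_1+u_2)]$, which is smooth and has a negative second derivative in $u_1$. These two properties hold in general, and they are all that is needed.

For $\mathbf u\in(0,\infty)^K$ and measurable $a:\mathscr S_K\to\{1,\dots,K\}$, define

$$\Phi(\mathbf u)=\int_{\mathscr S_K}\min_i\sum_kL(i,k)\pi_ku_k\,d\boldsymbol\pi,$$

$$\rho_a(\mathbf u)=\int_{\mathscr S_K}\sum_kL(a(\boldsymbol\pi),k)\pi_ku_k\,d\boldsymbol\pi-\Phi(\mathbf u).$$

Then $\rho_a\ge0$. The first term of $\rho_a$ is linear in $\mathbf u$, so *whatever $a$ may be, $\rho_a$ differs from $-\Phi$ by a linear function.*

Given a rule and a training sample, write $a_{\mathbf x}=\hat\theta_N(\mathbf x,\cdot,Z^N)$. For $\mathbf f\in\mathscr F$ and $\mathbf x\in\mathscr C$, the denominator of (1.2) lies in $[1/M,M]$. Hence, by Fubini's theorem,

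$$\frac1M\int_{\mathscr C}\rho_{a_{\mathbf x}}(\mathbf f(\mathbf x))\,d\mathbf x\ \le\ \mathscr E_N(\mathbf f)\ \le\ M\int_{\mathscr C}\rho_{a_{\mathbf x}}(\mathbf f(\mathbf x))\,d\mathbf x. \tag{3.1}$$

**LEMMA 3.1.** *On $(0,\infty)^K$, the function $\Phi$ is infinitely differentiable and $\partial^2\Phi/\partial u_1^2<0$.*

**PROOF.** Let $H(\mathbf w)=\min_i\sum_kL(i,k)w_k$. Take independent standard exponential variables $W_1,\dots,W_K$ with sum $S$. The vector $(W_k/S)_k$ is uniform on $\mathscr S_K$ and independent of $S$, and $ES=K$. Since $H(s\mathbf w)=sH(\mathbf w)$ for $s>0$,

$$K\Phi(\mathbf u)=EH(u_1W_1,\dots,u_KW_K)=\int_{(0,\infty)^K}H(\mathbf w)\prod_k\frac{e^{-w_k/u_k}}{u_k}\,d\mathbf w. \tag{3.2}$$

For $\mathbf u$ in a compact set, each $\mathbf u$-derivative of the integrand is dominated by a polynomial in $\mathbf w$ times $e^{-c\sum_k w_k}$, for some $c>0$. So (3.2) may be differentiated under the integral any number of times.

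Now fix $w_2,\dots,w_K$. As a function of $w_1>0$, $H$ is concave and piecewise linear. It is therefore an affine function minus finitely many terms $\gamma(w_1-\tau)_+$ with $\gamma,\tau>0$, one for each corner. Integration against $u_1^{-1}e^{-w_1/u_1}dw_1$ turns the affine part into an affine function of $u_1$. It turns $(w_1-\tau)_+$ into $u_1e^{-\tau/u_1}$, whose second derivative is $\tau^2u_1^{-3}e^{-\tau/u_1}>0$. Thus the $w_1$-integral in (3.2) has a nonpositive second derivative in $u_1$, and a negative one whenever there is a corner.

It remains to find a corner for a set of $(w_2,\dots,w_K)$ of positive measure. By (1.1), the slope of $H$ for large $w_1$ is $L(1,1)$. Also by (1.1), $i=2$ is the only minimizer at $\mathbf w=(0,1,0,\dots,0)$, and hence at all nearby points. So for $(w_2,\dots,w_K)$ near $(1,0,\dots,0)$, the slope for small $w_1$ is $L(2,1)>L(1,1)$, and there is a corner. ∎

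Let $J=[1/M,M]^K$ and $\mathbf e=(1,0,\dots,0)$. By the lemma and compactness, there are $B_1,B_2$ such that on $J$ the Hessian of $\Phi$ has norm at most $2B_1$, and $-\partial^2\Phi/\partial u_1^2\ge2B_2$. Every $\rho_a$ has the Hessian of $-\Phi$, so Taylor's theorem gives two bounds, valid for all $a$.

First, a zero of $\rho_a$ is a minimum over the open set $(0,\infty)^K$, so the gradient vanishes there. Hence

$$\rho_a(\mathbf u)\le B_1\|\mathbf u-\mathbf v\|^2\qquad\text{if }\mathbf u,\mathbf v\in J\text{ and }\rho_a(\mathbf v)=0. \tag{3.3}$$

Second, on adding the expansions of $\rho_a(\mathbf u\pm t\mathbf e)$ about $\mathbf u$, the linear terms cancel. Since $\rho_a(\mathbf u)\ge0$,

$$\rho_a(\mathbf u+t\mathbf e)+\rho_a(\mathbf u-t\mathbf e)\ge2B_2t^2\qquad\text{if }\mathbf u\pm t\mathbf e\in J. \tag{3.4}$$

## 4. Proof of Theorem 1

Theorem 3 is established first. The estimator is the usual higher order kernel estimator, and its squared error is split into diagonal and off-diagonal terms as in Hall (1984). Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb R^d)$.

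The polynomials of degree at most $m$ form a finite-dimensional subspace of $L^2([0,1]^d)$. So one of them, $\kappa$, satisfies $\int_{[0,1]^d}\kappa q=q(\mathbf 0)$ for every $q$ in that subspace. Set $\kappa=0$ outside $[0,1]^d$. For a sample $\mathbf X^1,\dots,\mathbf X^N$ from $f\in\mathscr F_1$, put

$$V_i(\mathbf x)=h^{-d}\kappa\big((\mathbf X^i-\mathbf x)/h\big),\qquad \hat f_N=\frac1N\sum_iV_i .$$

Then $E\hat f_N(\mathbf x)=\int\kappa(\mathbf y)f(\mathbf x+h\mathbf y)\,d\mathbf y$. By iii), the function $\mathbf y\mapsto f(\mathbf x+h\mathbf y)$ differs on $[0,1]^d$ from its Taylor polynomial $q$ of degree $m$ at $\mathbf 0$ by at most a constant times $h^p$. Since $q(\mathbf 0)=f(\mathbf x)$, (2.2) gives

$$\int_{\mathscr C}(E\hat f_N-f)^2\le B_3N^{-r}. \tag{4.1}$$

Let $Y_i=V_i-EV_i$ and $B_4=4\|\kappa\|_2^2$. Since $\|V_i\|_2=h^{-d/2}\|\kappa\|_2$, the bound $\|Y_i\|_2^2\le B_4h^{-d}$ holds for every sample. Therefore

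$$\|\hat f_N-E\hat f_N\|_2^2\le B_4N^{-r}+T,\qquad T=\frac2{N^2}\sum_{i<j}\langle Y_i,Y_j\rangle. \tag{4.2}$$

For fixed $g\in L^2$, the Cauchy–Schwarz inequality and i) give

$$E\langle Y_1,g\rangle^2\le E\langle V_1,g\rangle^2\le\|\kappa\|_2^2\int_{[0,1]^d}E\big[g(\mathbf X^1-h\mathbf y)^2\big]\,d\mathbf y\le MB_4\|g\|_2^2 .$$

Conditioning on $Y_2$ yields $E\langle Y_1,Y_2\rangle^2\le MB_4^2h^{-d}$. The $Y_i$ are independent and centered, so the terms of $T$ are centered and uncorrelated. Thus

$$ET^2\le2MB_4^2N^{-2}h^{-d}=2MB_4^2h^dN^{-2r}.$$

By Chebyshev's inequality, $P_f[T>N^{-r}]\le2MB_4^2h^d$, which tends to $0$. With (4.1) and (4.2), this proves Theorem 3 for $c_3=2(B_3+B_4+1)$.

Now let $\hat f_k$ be this estimator computed from the $k$th training sample, and let $v_k(\mathbf x)$ be the point of $[1/M,M]$ nearest to $\hat f_k(\mathbf x)$. Take $\hat\theta_N$ to be the smallest $i$ minimizing $\sum_kL(i,k)\pi_kv_k(\mathbf x)$. By construction $\rho_{a_{\mathbf x}}(\mathbf v(\mathbf x))=0$, and $|v_k-f_k|\le|\hat f_k-f_k|$ on $\mathscr C$. So (3.1) and (3.3) give

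$$\mathscr E_N(\mathbf f)\le MB_1\sum_k\int_{\mathscr C}(\hat f_k-f_k)^2 .$$

Theorem 1, with $c_1=KMB_1c_3$, follows from Theorem 3 and a union bound over $k$. ∎

## 5. Proof of Theorem 2

Using (1.3), fix any $\mathbf f\in\mathscr F$ with $f_1\in\mathscr F_1(M')$. Fix also an infinitely differentiable $\psi$ with compact support in $(0,1)^d$, such that $\int\psi=0$ and $\int\psi^2=1$.

Since $\mathscr C$ has nonempty interior, for large $N$ it contains $n\ge B_5h^{-d}$ disjoint cubes $\mathscr C_l=\mathbf x^l+(0,h)^d$. For $\varepsilon>0$, to be chosen shortly, and $\sigma\in\{-1,1\}^n$, define

$$\phi_l(\mathbf x)=\varepsilon h^p\psi\big((\mathbf x-\mathbf x^l)/h\big),\qquad g_\sigma=f_1+\sum_l\sigma_l\phi_l,\qquad\mathbf f^\sigma=(g_\sigma,f_2,\dots,f_K).$$

Note that $\int\phi_l=0$ and $\int\phi_l^2=\varepsilon^2h^{2p+d}=\varepsilon^2/N$.

The first step is to check that $\mathbf f^\sigma\in\mathscr F$. Let $G$ be a partial derivative of order $m$ of $g_\sigma-f_1$. The $\phi_l$ have disjoint supports, so $|G|\le B_6\varepsilon h^\beta$ and $\|\nabla G\|\le B_6\varepsilon h^{\beta-1}$, where $B_6$ is determined by $\psi$ and $m$. Hence

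$$|G(\mathbf x)-G(\mathbf y)|\le2B_6\varepsilon h^\beta\min\{1,\|\mathbf x-\mathbf y\|/h\}\le2B_6\varepsilon\|\mathbf x-\mathbf y\|^\beta .$$

Choose $\varepsilon$ so that

$$2B_6\varepsilon\le M-M'\qquad\text{and}\qquad M\varepsilon^2\le1/16 .$$

Then $g_\sigma$ satisfies iii). Moreover $g_\sigma-f_1$ has integral zero, vanishes off $\mathscr C$, and is uniformly $O(h^p)$, while $1/M'\le f_1\le M'$ on $\mathscr C$. So for large $N$ every $g_\sigma$ is a density satisfying i) and ii) as well.

The second step shows that no training sample serves more than a small fraction of the $\mathbf f^\sigma$. Fix a rule and a value of $Z^N$, and for $s=\pm1$ let

$$I_l(s)=\int_{\mathscr C_l}\rho_{a_{\mathbf x}}\big(\mathbf f(\mathbf x)+s\phi_l(\mathbf x)\mathbf e\big)\,d\mathbf x\ \ge0 .$$

By (3.4), $I_l(1)+I_l(-1)\ge2B_2\varepsilon^2/N$. So each $l$ has a sign $s_l$ with $I_l(s_l)\ge B_2\varepsilon^2/N$. By (3.1), for every $\sigma$,

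$$\mathscr E_N(\mathbf f^\sigma)\ge\frac1M\sum_lI_l(\sigma_l)\ge\frac{B_2\varepsilon^2}{MN}\,\#\{l:\sigma_l=s_l\}. \tag{5.1}$$

Put $c_2=B_2B_5\varepsilon^2/(4M)$, and let $A_\sigma$ be the set of values of $Z^N$ for which $\mathscr E_N(\mathbf f^\sigma)\le c_2N^{-r}$. By (2.2), $B_5N^{-r}\le n/N$. So by (5.1), the fixed sample can lie in $A_\sigma$ only if $\sigma_l=s_l$ for at most $n/4$ indices $l$. By (2.1), then, at every value of $Z^N$,

$$2^{-n}\sum_\sigma1_{A_\sigma}\le e^{-n/8}.$$

Taking expectations under the unperturbed law $P_{\mathbf f}$ shows that some $\sigma$ satisfies

$$P_{\mathbf f}[A_\sigma]\le e^{-n/8}. \tag{5.2}$$

The last step is to pass from $P_{\mathbf f}$ to $P_{\mathbf f^\sigma}$. Recall that $g_\sigma=f_1$ off $\mathscr C$ and that $f_1\ge1/M$ on $\mathscr C$. So $P_{\mathbf f^\sigma}$ has density $\Lambda=\prod_{i=1}^Ng_\sigma(\mathbf X^{1i})/f_1(\mathbf X^{1i})$ with respect to $P_{\mathbf f}$, and

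$$E_{\mathbf f}\Lambda^2=\Big(1+\int_{\mathscr C}\frac{(g_\sigma-f_1)^2}{f_1}\Big)^N\le\Big(1+\frac{Mn\varepsilon^2}N\Big)^N\le e^{n/16}.$$

By the Cauchy–Schwarz inequality and (5.2),

$$P_{\mathbf f^\sigma}[A_\sigma]=E_{\mathbf f}[\Lambda1_{A_\sigma}]\le\big(e^{n/16}e^{-n/8}\big)^{1/2}=e^{-n/32}.$$

Thus, for large $N$ and any rule, some $\mathbf f^\sigma\in\mathscr F$ has

$$P_{\mathbf f^\sigma}\big[\mathscr E_N(\mathbf f^\sigma)>c_2N^{-r}\big]\ge1-e^{-n/32}.$$

Since $n\ge B_5N^{d/(2p+d)}\to\infty$, Theorem 2 follows. ∎
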